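\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumUGE}{UGE}
\newtheorem*{assumA}{A1}
\newtheorem*{assumB}{A2}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bA}{\bar{\mathbf{A}}}
\newcommand{\tA}{\tilde{\mathbf{A}}}
\newcommand{\hA}{\hat{\mathbf{A}}}
\newcommand{\hB}{\hat{\mathbf{B}}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supe}{\|\varepsilon\|_\infty}
\newcommand{\ts}{\theta^\star}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\CA}{\mathrm{C}_{\mathbf{A}}}
\newcommand{\CR}[1]{\mathrm{C}_{\mathsf{Rm},#1}}
\newcommand{\RR}{\bar\theta_n^{(\alpha,\mathsf{RR})}}
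\newcommand{\Rfl}{R^{(\mathsf{fl})}}
\newcommand{\Rtr}{R^{(\mathsf{tr})}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Short Proof of High-Order Error Bounds for Markovian LSA\\ with Richardson--Romberg Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levin, Naumov and Samsonov proved high-order moment bounds for the Richardson--Romberg (RR) extrapolation of averaged linear stochastic approximation (LSA) with constant step size $\alpha$ and Markovian noise. We give a short proof of their theorem. The Poisson equation of the noise chain shows that the term responsible for the first-order bias cancels along every trajectory. The remainder is controlled by a moment bound for a single iterate, which we derive from a one-step drift inequality. The only probabilistic results we import are two classical martingale inequalities. Our bound holds on a larger, dimension-free range of step sizes, and its remainder has no logarithmic factors and lower powers of the moment order. A second use of the Poisson equation improves the remainder $\alpha^{3/2}$ to $\alpha^2$, as those authors expected.
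\end{abstract}

\section{Introduction}
Linear stochastic approximation is the special case of the scheme of \citet{rm} that solves a system $\bA\ts=\bar{\mathbf b}$ in $\R^d$ from noisy observations $(\A(Z_k),\mathbf b(Z_k))$. Temporal difference learning is the standard example, and there $\{Z_k\}$ is a Markov chain. Given a step size $\gamma>0$ and $\theta_0\in\R^d$, the iterates and their Polyak--Ruppert average \citep{pj} are
\begin{equation}\label{eq:lsa}
\theta_k^{(\gamma)}=\theta_{k-1}^{(\gamma)}-\gamma\{\A(Z_k)\theta_{k-1}^{(\gamma)}-\mathbf b(Z_k)\},
\qquad
\bar\theta_n^{(\gamma)}=\frac1{n-n_0}\sum_{k=n_0}^{n-1}\theta_k^{(\gamma)} .
\end{equation}
We take $n_0=\lfloor n/2\rfloor$ throughout. Under Markovian noise the average has a bias of order $\gamma$. RR extrapolation removes this term by running \eqref{eq:lsa} with two step sizes, from the same $\theta_0$ and on the same observations:
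\[
\RR=2\bar\theta_n^{(\alpha)}-\bar\theta_n^{(2\alpha)} .
\]

The main result of \citet[Theorem~2]{lns} reads as follows. Under the assumptions recalled in Section~\ref{sec:bias}, for $p\ge2$, $n\ge\tmix$, $0<\alpha<\alpha^{(\mathsf b)}_{p,\infty}/2$ and any initial distribution $\xi$,
\begin{equation}\label{eq:target}
\E_\xi^{1/p}\big[\|\bA(\RR-\ts)\|^p\big]\le 2\CR1\,\sigma\sqrt{p/n}+\Rfl+\Rtr\|\theta_0-\ts\|e^{-\alpha an/24}.
\end{equation}
Here $\sigma^2$ is the trace of the asymptotic noise covariance, $\CR1=60e$, $a$ is a stability constant of $\bA$, and $\alpha^{(\mathsf b)}_{p,\infty}$ is an explicit threshold. Up to factors independent of $p$, $n$ and $\alpha$,
\begin{equation}\label{eq:target-rem}
\Rfl\lesssim \frac{p}{n^{3/4}}+\frac{p^{7/2}\log^{1/2}\frac1{\alpha a}}{\alpha^{1/2}n}+\frac{p^{3/2}\alpha^{1/2}}{n^{1/2}}+p^{7/2}\alpha^{3/2}\log^{3/2}\frac1{\alpha a},
\qquad \Rtr\lesssim\frac1{\alpha n}.
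\end{equation}

In the original proof the extrapolation acts on stationary expectations. One therefore has to expand the iterates in a perturbation series, construct invariant laws for its terms, and prove concentration around those laws. We let the extrapolation act on trajectories, which makes these steps unnecessary. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:target}--\eqref{eq:target-rem} from the algebraic identity \eqref{eq:key}, a drift inequality (Proposition~\ref{prop:last}) and two short lemmas on sums. No result on LSA, on products of random matrices or on concentration for Markov chains is assumed.
\item The resulting Theorem~\ref{thm:main} implies the original one, including its explicit constants and its dependence on the mixing time. Proposition~\ref{prop:second} replaces $\alpha^{3/2}$ by $\alpha^2$, an improvement that \citet{lns} anticipated but did not prove.
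\end{itemize}

\section{Related Work}
Finite-time bounds for Markovian LSA without extrapolation are due to \citet{sy}, \citet{mou} and \citet{dmns}, among others. RR extrapolation was analyzed for stochastic gradient descent by \citet{ddb} and \citet{shesh}, and under Markovian noise by \citet{hcx} and \citet{ag}. More recently, \citet{zzs} obtained functional limit theorems for extrapolated temporal difference learning. The only earlier proof of \eqref{eq:target} that we know is the one in \citet{lns}, which builds on the expansion of \citet{amp} and on the estimates of \citet{dmns}.

The tools used below are known, and our contribution is to combine them into a proof of \eqref{eq:target}. Identity \eqref{eq:key} is a form of the noise decomposition of \citet{mp}; see also \citet{bmp}. The work closest to ours in method is \citet[Lemmas~2.3 and~2.5]{lkm}. They apply this decomposition, and then apply it again, to find the limiting bias and covariance of averaged LSA up to $O(\alpha^2)$. We use it at finite $n$, in $L^p$, and for two step sizes at once.

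Proposition~\ref{prop:last} is a dimension-free version of \citet[Proposition~9]{dmns}. We prove it by the perturbed Lyapunov function method \citep{ky}; related uses of the Poisson equation in drift arguments appear in \citet{hm} and \citet{lxz}. Lemma~\ref{lem:block} rests on the martingale approximation of \citet{gordin} and is an inequality of the type proved by \citet{dd}. Lemma~\ref{lem:noise} is a Rosenthal inequality of the kind that \citet{dmnss} derive from the Poisson equation. Blocks and a skeleton chain were used for this purpose by \citet{pxz}, who obtain a sharper remainder in $n$ than we need.

\section{Notations}
Let $\{Z_k\}_{k\ge0}$ be a Markov chain on $(\mathsf Z,\mathcal Z)$ with kernel $\MK$ and arbitrary initial distribution $\xi$. We write $\E_\xi$ for the expectation and $\mathcal F_k=\sigma(Z_0,\dots,Z_k)$, and we abbreviate $\E^{k}=\E_\xi[\,\cdot\mid\mathcal F_k]$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|X\|_p=\E_\xi^{1/p}[\|X\|^p]$. All functions on $\mathsf Z$ are measurable. For such a function we set $f_k=f(Z_k)$ and $\|f\|_\infty=\sup_z\|f(z)\|$. Throughout, $2\le p<\infty$.

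We use two inequalities for martingale differences $D_1,\dots,D_J$ in $L^p$, with values in a Euclidean space and filtration $(\mathcal G_j)$:
\begin{align}
\Big\|\sum_{j}D_j\Big\|_p^2&\le(p-1)\sum_{j}\|D_j\|_p^2,\label{eq:rio}\\
\Big\|\sum_{j}D_j\Big\|_p&\le \CR1\sqrt p\,\Big\|\sum_{j}\E\big[\|D_j\|^2\mid\mathcal G_{j-1}\big]\Big\|_{p/2}^{1/2}+\CR2\,p\,\big\|\max_j\|D_j\|\big\|_p .\label{eq:pinelis}
\end{align}
For real variables, \eqref{eq:rio} is \citet[Theorem~2.1]{rio}. The vector case follows by applying it to $G^\top D_j$, where $G$ is an independent standard Gaussian vector. Inequality \eqref{eq:pinelis} is the martingale Rosenthal inequality of \citet[Theorem~4.1]{pinelis}, with $\CR1=60e$ and $\CR2=60$ as in \citet{lns}. It is the origin of the constant in \eqref{eq:target}.

\section{Bias and Moments of the LSA Iterates}\label{sec:bias}
Put $\tA(z)=\A(z)-\bA$ and $\eps(z)=\A(z)\ts-\mathbf b(z)$. The error $x_k=\theta_k^{(\gamma)}-\ts$ obeys
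\begin{equation}\label{eq:rec}
x_k=x_{k-1}-\gamma(\A_kx_{k-1}+\eps_k).
\end{equation}
We work under the assumptions of \citet{lns}, except that $\mathsf Z$ need not be Polish.

\begin{assumUGE}
The kernel $\MK$ has an invariant distribution $\pi$, and for some integer $\tmix\ge1$ and all $k\ge1$,
$\sup_{z,z'}\frac12\|\MK^k(z,\cdot)-\MK^k(z',\cdot)\|_{\mathsf{TV}}\le4^{-\lfloor k/\tmix\rfloor}$, where $\|\mu\|_{\mathsf{TV}}=|\mu|(\mathsf Z)$.
\end{assumUGE}
\begin{assumA}
The matrix $-\bA$ is Hurwitz, and $\CA=\|\A\|_\infty\vee\|\tA\|_\infty$ is finite.
\end{assumA}
\begin{assumB}
We have $\pi(\A)=\bA$, $\pi(\mathbf b)=\bar{\mathbf b}$ and $\supe<\infty$.
\end{assumB}

In particular $\pi(\eps)=0$. The variance in \eqref{eq:target} is
\[
\sigma^2=\Tr\Sigma_\eps^{(\mathrm M)},\qquad \Sigma_\eps^{(\mathrm M)}=\E_\pi[\eps_0\eps_0^\top]+2\sum_{\ell\ge1}\E_\pi[\eps_0\eps_\ell^\top].
\]
Let $Q$ be the positive definite solution of $\bA^\top Q+Q\bA=\mathrm I$, and define
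\[
a=\frac1{2\|Q\|},\qquad \kappa=\frac{\lambda_{\max}(Q)}{\lambda_{\min}(Q)},\qquad \tau=3\tmix,\qquad \alpha_p=\frac{a}{24\kappa\CA^2\,p\tau}.
\]
The identity $\|x\|^2=2x^\top Q\bA x$ gives $\|\bA x\|\ge a\|x\|$. Hence $\|\bA^{-1}\|\le1/a$ and $a\le\CA$. From now on, $\lesssim$ hides factors that depend only on $a$, $\kappa$, $\CA$, $\supe$ and $\tmix$.

Our threshold $\alpha_p$ exceeds the one in \eqref{eq:target}. Indeed, the definition of $\alpha^{(\mathsf b)}_{p,\infty}$ involves the constant $\mathrm C_\Gamma=4(\sqrt\kappa\CA+a/6)^2\lceil8\sqrt\kappa\CA/a\rceil\ge32\kappa\CA^2$ and gives
\begin{equation}\label{eq:thresholds}
\alpha^{(\mathsf b)}_{p,\infty}\le\frac{a}{12\,\mathrm C_\Gamma\,p(1+\log d)\,\tmix}\le\frac{a}{128\kappa\CA^2\,p\tau}<\alpha_p .
\end{equation}

\paragraph{Isolating the bias.}
For a bounded function $f$ with values in any finite-dimensional normed space, let $\hat f=\sum_{j\ge1}\{\MK^jf-\pi(f)\}$. By UGE the $j$-th term has norm at most $2\cdot4^{-\lfloor j/\tmix\rfloor}\|f\|_\infty$. Therefore
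\begin{equation}\label{eq:poisson}
\|\hat f\|_\infty\le\tau\|f\|_\infty,\qquad \E^{k-1}[f_k+\hat f_k]=\pi(f)+\hat f_{k-1}.
\end{equation}
The second relation is the Poisson equation. For a bounded matrix function $\B$ with $\pi(\B)=0$, define
\begin{equation}\label{eq:X}
X_k^{\B}=\B_kx_{k-1}+\hB_k(x_{k-1}-x_k).
\end{equation}
Since $X_k^\B+\hB_kx_k=(\B_k+\hB_k)x_{k-1}$, \eqref{eq:poisson} yields
\begin{equation}\label{eq:cob}
\E^{k-1}[X_k^\B+\hB_kx_k]=\hB_{k-1}x_{k-1}.
\end{equation}
Thus $X_k^\B$ is a martingale difference plus a telescoping term. For $\B=\tA$ we have $\hB=\hA$, and \eqref{eq:rec} turns \eqref{eq:X} into $X_k^{\tA}=\tA_kx_{k-1}+\gamma\hA_k(\A_kx_{k-1}+\eps_k)$. Subtracting this from $(x_{k-1}-x_k)/\gamma=\A_kx_{k-1}+\eps_k$, we obtain
\begin{equation}\label{eq:key}
\bA x_{k-1}=-\eps_k+\gamma\hA_k\eps_k+\Big\{\frac{x_{k-1}-x_k}{\gamma}-X_k^{\tA}+\gamma\hA_k\A_kx_{k-1}\Big\}.
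\end{equation}
The term $\gamma\hA_k\eps_k$ carries the first-order bias: $\bA^{-1}\pi(\hA\eps)$ is the coefficient $\Delta$ of \citet{lns}. This term is linear in $\gamma$ and does not involve the iterates, so extrapolation removes it exactly.

\paragraph{Bounding a single iterate.}
To control the braces in \eqref{eq:key}, it will be enough to know that $x_k$ is of order $\sqrt\gamma$.

\begin{proposition}\label{prop:last}
Assume A1, A2 and UGE. For $0<\gamma\le\alpha_p$ and $k\ge0$,
\[
\|x_k\|_p\le2\sqrt\kappa\,e^{-\gamma ak/4}\|x_0\|+25\sqrt{\kappa\gamma p\tau/a}\;\supe .
\]
\end{proposition}

\begin{proof}
Equip $\R^d$ with the inner product $\langle x,y\rangle=x^\top Qy/\lambda_{\min}(Q)$. In this proof, gradients and the vector and operator norms $|\cdot|$ refer to this inner product. We have $\|x\|\le|x|\le\sqrt\kappa\|x\|$ and $\langle x,\bA x\rangle\ge a|x|^2$. Set
\[
K=\Big(\frac{a}{12\gamma p\tau}\Big)^{1/2},\qquad r=\frac{\sqrt{2\kappa}\,\supe}{K},\qquad w(x)=(|x|^2+r^2)^{1/2},\qquad V=w^p .
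\]
The condition $\gamma\le\alpha_p$ says that $K\ge\sqrt{2\kappa}\,\CA$. Hence $K\ge a$ and $\gamma p\tau K=a/(12K)\le1/12$. It also shows that $|\A(z)|\le K$ and that $F(x,z)=\A(z)x+\eps(z)$ satisfies
\[
|F(x,z)|\le K(|x|+r)/\sqrt2\le Kw(x).
\]

Let $\hat F(x,z)=\hA(z)x+\hat\eps(z)$ and $h(x,z)=\langle\nabla V(x),\hat F(x,z)\rangle$. By \eqref{eq:poisson}, $|\hat F|\le\tau Kw$ and $|\hA|\le\tau K$. Since $\nabla V(x)=pw^{p-2}x$ and $|\nabla^2V|\le p(p-1)w^{p-2}$, we get
\[
|h|\le p\tau KV,\qquad |\nabla_xh|\le p^2\tau Kw^{p-1}.
\]
Our Lyapunov function is $W_k=V(x_k)-\gamma h(x_k,Z_k)$. By the bound on $h$, it lies between $V(x_k)/2$ and $2V(x_k)$.

Write $x=x_{k-1}$, so that $x_k=x-\gamma F(x,Z_k)$. The function $w$ is $1$-Lipschitz, so $w\le(1+\gamma K)w(x)$ on the segment $[x,x_k]$. Also $(1+\gamma K)^p\le2$. Taylor's formula therefore gives
\begin{align*}
V(x_k)&\le V(x)-\gamma\langle\nabla V(x),F(x,Z_k)\rangle+\gamma^2p^2K^2V(x),\\
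-\gamma h(x_k,Z_k)&\le-\gamma\langle\nabla V(x),\hat F(x,Z_k)\rangle+2\gamma^2p^2\tau K^2V(x).
\end{align*}
Add the two lines and note that $3\gamma^2p^2\tau K^2=\gamma ap/4$. By \eqref{eq:poisson}, $\E^{k-1}[F(x,Z_k)+\hat F(x,Z_k)]=\bA x+\hat F(x,Z_{k-1})$, and so
\[
\E^{k-1}W_k\le W_{k-1}-\gamma\langle\nabla V(x),\bA x\rangle+\tfrac14\gamma ap\,V(x).
\]
Now $\langle\nabla V(x),\bA x\rangle\ge ap\,(V-r^2w^{p-2})$. Considering the cases $w\ge2r$ and $w<2r$, we see that $r^2w^{p-2}\le\{V+(2r)^p\}/4$. Since $V(x)\ge W_{k-1}/2$, we arrive at
\[
\E^{k-1}W_k\le\big(1-\tfrac14\gamma ap\big)W_{k-1}+\tfrac14\gamma ap\,(2r)^p .
\]
As $\gamma ap\le1$, iteration yields $\E_\xi V(x_k)\le4e^{-\gamma apk/4}V(x_0)+2(2r)^p$. Taking $p$-th roots gives $\|x_k\|_p\le2e^{-\gamma ak/4}|x_0|+5r$. Finally, $r=\sqrt{24\kappa\gamma p\tau/a}\,\supe$.
\end{proof}

\section{Analysis of the Richardson--Romberg Procedure}\label{sec:rr}
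We need two lemmas before the main theorem. The first bounds sums with the structure \eqref{eq:cob}.

\begin{lemma}\label{lem:block}
Let $\ell\ge1$ be an integer and $c\ge0$. Let $(X_k)_{k\ge1}$ and $(U_k)_{k\ge0}$ be random vectors adapted to a filtration $(\mathcal G_k)$, with
\[
\E[X_k+U_k\mid\mathcal G_{k-1}]=U_{k-1},\qquad\|X_k\|_p\le c,\qquad\|U_k\|_p\le\ell c .
\]
Then $\|\sum_{k=1}^NX_k\|_p\le6c\sqrt{p\ell N}$ for all $N\ge1$.
\end{lemma}

\begin{proof}
If $N<\ell$, the triangle inequality suffices. Otherwise let $J=\lfloor N/\ell\rfloor$, and group the martingale differences $X_k+U_k-U_{k-1}$ into blocks of length $\ell$:
\begin{equation}\label{eq:blocks}
D_j=\sum_{k=(j-1)\ell+1}^{j\ell}X_k+U_{j\ell}-U_{(j-1)\ell},\qquad \sum_{k=1}^NX_k=\sum_{j=1}^JD_j+\rho,
\end{equation}
where $\rho=U_0-U_{J\ell}+\sum_{J\ell<k\le N}X_k$. Each $D_j$, and also $\rho$, has $L^p$ norm at most $3\ell c$. By \eqref{eq:rio}, the sum has $L^p$ norm at most $3\ell c(\sqrt{pJ}+1)\le6c\sqrt{p\ell N}$.
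\end{proof}

The second lemma produces the leading term.

\begin{lemma}\label{lem:noise}
Assume A1, A2 and UGE. For all $N\ge1$,
\[
\Big\|\frac1N\sum_{k=1}^N\eps_k\Big\|_p\le\CR1\,\sigma\sqrt{p/N}+2000\,\supe\,(p\tau/N)^{3/4}.
\]
\end{lemma}

\begin{proof}
The claim is trivial if $N\le p\tau$, so let $N>p\tau$. Use \eqref{eq:blocks} with $X_k=\eps_k$, $U_k=\hat\eps_k$ and $\ell=\tau$. Then $\|D_j\|$ and $\|\rho\|$ are bounded pointwise by $\beta=3\tau\supe$. By the Markov property, $\E^{(j-1)\tau}\|D_j\|^2=g(Z_{(j-1)\tau})$, where $g(z)=\E_{\delta_z}\|D_1\|^2\in[0,\beta^2]$. Orthogonality of martingale differences and \eqref{eq:poisson} give
\[
\pi(g)=\tau\,\E_\pi\|\eps_1+\hat\eps_1-\hat\eps_0\|^2=\tau\,\pi\big(\|\eps+\hat\eps\|^2-\|\hat\eps\|^2\big)=\tau\,\pi\big(\|\eps\|^2+2\eps^\top\hat\eps\big)=\tau\sigma^2 .
\]
The chain $(Z_{j\tau})_{j\ge0}$ satisfies UGE with mixing time $1$. By \eqref{eq:poisson} for that chain, Lemma~\ref{lem:block} applies to $g(Z_{j\tau})-\pi(g)$ with $\ell=3$ and $c=\beta^2$. Put $u=(pN/\tau)^{1/4}$, so that $u\ge\sqrt p$. Then
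\[
\Big\|\sum_{j=0}^{J-1}g(Z_{j\tau})\Big\|_{p/2}\le\beta^2+\Big\|\sum_{j=1}^{J}g(Z_{j\tau})\Big\|_{p}\le\beta^2+J\tau\sigma^2+6\beta^2\sqrt{3pJ}\le N\sigma^2+12\beta^2u^2 .
\]
Hence, by \eqref{eq:pinelis},
\[
\Big\|\sum_{k=1}^N\eps_k\Big\|_p\le\CR1\sqrt p\,\big(\sigma\sqrt N+\sqrt{12}\,\beta u\big)+61p\beta\le\CR1\,\sigma\sqrt{pN}+630\,\beta u\sqrt p .
\]
It remains to note that $\beta u\sqrt p=3\supe(p\tau)^{3/4}N^{1/4}$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume A1, A2 and UGE. For any $2\le p<\infty$, $n\ge1$, $0<\alpha\le\alpha_p/2$, $\theta_0\in\R^d$ and initial distribution $\xi$,
\begin{equation}\label{eq:main}
\|\bA(\RR-\ts)\|_p\le\sqrt2\,\CR1\,\sigma\sqrt{p/n}+\Rfl+\Rtr\|\theta_0-\ts\|e^{-\alpha an/24},
\end{equation}
where $\Rtr=45\sqrt\kappa/(\alpha n)$ and
\[
\Rfl=\supe\Big\{3400\Big(\frac{p\tau}n\Big)^{3/4}+36\sqrt{\frac{\kappa\alpha p\tau}a}\;\Lambda\Big\},\qquad
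\Lambda=\frac{10}{\alpha n}+51\CA\sqrt{\frac{p\tau}n}+4\alpha\tau\CA^2 .
\]
\end{theorem}

Multiplying out, we find
\begin{equation}\label{eq:order}
\Rfl\lesssim\frac{p^{3/4}}{n^{3/4}}+\frac{p^{1/2}}{\alpha^{1/2}n}+\frac{p\,\alpha^{1/2}}{n^{1/2}}+p^{1/2}\alpha^{3/2}.
\end{equation}
Since $\log\frac1{\alpha a}\ge1$, each term is at most the corresponding term of \eqref{eq:target-rem}. In view of \eqref{eq:thresholds}, Theorem~\ref{thm:main} therefore implies \eqref{eq:target}--\eqref{eq:target-rem}. Appendix~\ref{app:constants} compares the explicit constants.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=n-n_0\ge n/2$ and write $\Av[y_k]=N^{-1}\sum_{k=n_0+1}^ny_k$. For $\gamma\in\{\alpha,2\alpha\}$, averaging \eqref{eq:key} gives
\[
\bA(\bar\theta_n^{(\gamma)}-\ts)=-\Av[\eps_k]+\gamma\Av[\hA_k\eps_k]+T^{(\gamma)},
\]
where
\begin{equation}\label{eq:T}
T^{(\gamma)}=\frac{x_{n_0}-x_n}{\gamma N}-\Av[X_k^{\tA}]+\gamma\Av[\hA_k\A_kx_{k-1}].
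\end{equation}
Both runs use the same observations, so
\begin{equation}\label{eq:cancel}
\bA(\RR-\ts)=-\Av[\eps_k]+2T^{(\alpha)}-T^{(2\alpha)} .
\end{equation}
Apply Lemma~\ref{lem:noise} to $\Av[\eps_k]$, with initial distribution $\xi\MK^{n_0}$. This gives the leading term of \eqref{eq:main} and the first term of $\Rfl$.

We turn to $T^{(\gamma)}$. By Proposition~\ref{prop:last}, for both step sizes and all $k\ge n_0$,
\[
\|x_k\|_p\le m=m_{\mathsf{tr}}+m_{\mathsf{fl}},\qquad m_{\mathsf{tr}}=2\sqrt\kappa\,e^{-\alpha an_0/4}\|x_0\|,\qquad m_{\mathsf{fl}}=36\sqrt{\kappa\alpha p\tau/a}\,\supe .
\]
We have $\gamma\tau a\le\gamma\tau\CA\le1/48$, and in particular $\gamma\tau\supe\le\sqrt{\gamma\tau/a}\,\supe\le m/2$. So \eqref{eq:rec} gives $\tau\|x_k-x_{k-1}\|_p\le m$ for $k>n_0$. Consequently $\|X_k^\B\|_p\le2\|\B\|_\infty m$ for $k>n_0$, and $\|\hB_kx_k\|_p\le\tau\|\B\|_\infty m$ for $k\ge n_0$. By \eqref{eq:cob} and Lemma~\ref{lem:block} with $\ell=\tau$,
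\begin{equation}\label{eq:avX}
\|\Av[X_k^\B]\|_p\le12\|\B\|_\infty\,m\sqrt{p\tau/N}.
\end{equation}
The other two terms of \eqref{eq:T} need only the triangle inequality, and we obtain
\[
\|T^{(\gamma)}\|_p\le m\Big(\frac2{\gamma N}+12\CA\sqrt{\frac{p\tau}N}+\gamma\tau\CA^2\Big),\qquad\text{hence}\qquad\|2T^{(\alpha)}-T^{(2\alpha)}\|_p\le m\Lambda .
\]
The product $m_{\mathsf{fl}}\Lambda$ is the second term of $\Rfl$. For the transient part, let $s=\alpha an$. Since $\alpha p\tau\CA^2\le a/48$,
\[
\alpha n\Lambda\le10+8\sqrt s+s/24\le22(1+s/12)\le22e^{s/12}.
\]
Since $n_0\ge(n-1)/2$ and $\alpha a\le1/48$, we also have $e^{-\alpha an_0/4}\le1.01e^{-s/8}$. Thus $m_{\mathsf{tr}}\Lambda\le\Rtr\|x_0\|e^{-s/24}$.
\end{proof}

Markov's inequality, in the form $\mathbb P(\|Y\|>e\|Y\|_p)\le e^{-p}$, turns \eqref{eq:main} and \eqref{eq:order} into a deviation bound.

\begin{corollary}
Assume A1, A2 and UGE. Let $0<\delta\le e^{-2}$, $p=\log(1/\delta)$ and $\alpha=\alpha_p/(2\sqrt n)$. With probability at least $1-\delta$,
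\[
\|\bA(\RR-\ts)\|\le e\sqrt2\,\CR1\,\sigma\sqrt{\frac pn}+C\Big\{\frac p{n^{3/4}}+\frac p{n^{1/2}}\|\theta_0-\ts\|e^{-a\alpha_p\sqrt n/48}\Big\},
\]
where $C\lesssim1$.
\end{corollary}

The power $\alpha^{3/2}$ in \eqref{eq:order} comes from applying the triangle inequality to the last term of \eqref{eq:T}. Using \eqref{eq:avX} there improves it.

\begin{proposition}\label{prop:second}
In the setting of Theorem~\ref{thm:main}, inequality \eqref{eq:main} also holds with remainders that satisfy
\[
\Rfl\lesssim\frac{p^{3/4}}{n^{3/4}}+\frac{p^{1/2}}{\alpha^{1/2}n}+\frac{p\,\alpha^{1/2}}{n^{1/2}}+\alpha^2,\qquad\Rtr\lesssim\frac1{\alpha n}.
\]
\end{proposition}

\begin{proof}
Keep the notation of the previous proof and let $\eta=(m+1)(\sqrt{p/n}+\alpha)$. If $\pi(\B)=0$, then \eqref{eq:rec}, \eqref{eq:X} and \eqref{eq:avX} give $\|\Av[\B_kx_{k-1}]\|_p\lesssim\|\B\|_\infty\eta$. Lemma~\ref{lem:block} gives $\|\Av[\eps_k]\|_p\lesssim\eta$. By \eqref{eq:rec},
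\[
\bA\Av[x_{k-1}]=\frac{x_{n_0}-x_n}{\gamma N}-\Av[\eps_k]-\Av[\tA_kx_{k-1}],
\]
so $\|\Av[x_{k-1}]\|_p\lesssim m/(\alpha n)+\eta$. Now split $\hA\A=\pi(\hA\A)+\B$, where $\pi(\B)=0$. As $m_{\mathsf{fl}}\lesssim\sqrt{\alpha p}\lesssim1$,
\[
\gamma\|\Av[\hA_k\A_kx_{k-1}]\|_p\lesssim\frac mn+\alpha\eta\lesssim m_{\mathsf{tr}}\Lambda+\frac{\sqrt{\alpha p}}n+\alpha\sqrt{\frac pn}+\alpha^2 .
\]
The term $m_{\mathsf{tr}}\Lambda$ was bounded above. Because $\alpha\lesssim1$, the next two terms are absorbed by the second and third terms of $\Rfl$. All other terms of \eqref{eq:cancel} are estimated as before.
\end{proof}

\paragraph{Discussion.}
The proof in \citet{lns} has three main parts, and each has a short replacement here.
\begin{itemize}
\item They center the sum involving the first term $J^{(0)}$ of their expansion at its stationary mean. This requires maximal couplings, Wasserstein contraction, invariant laws of augmented chains, a series for the mean, and a Poisson equation on $\R^d\times\mathsf Z$. Here the cancellation \eqref{eq:cancel} is exact, and Lemma~\ref{lem:block} handles the sum.
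\item They bound the higher terms $J^{(2)}$ and $H^{(2)}$ by two nested applications of Berbee's coupling lemma. Here the remainder of order $\alpha^{3/2}$ is $\gamma\Av[\hA_k\A_kx_{k-1}]$, that is, $\gamma$ times a quantity of order $\sqrt\gamma$.
\item They import the stability of random matrix products, several moment bounds for LSA, and a Rosenthal inequality for Markov chains. Here Proposition~\ref{prop:last} and Lemma~\ref{lem:noise} suffice, and both are proved in full.
\end{itemize}
That paper also shows that the pair formed by the iterate and the noise has a unique invariant distribution. We neither use nor reprove this separate result.

\section{Conclusion}
The high-order bounds for RR extrapolation in Markovian LSA follow from a pathwise cancellation and a moment bound for one iterate. The argument gives smaller remainders than the original one, on a range of step sizes with no explicit dependence on the dimension. The decomposition behind \eqref{eq:key} is also available for smooth nonlinear recursions. There the curvature of the mean field adds a first-order bias that depends on the iterates, and an extension would have to treat this term separately.

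\begin{thebibliography}{99}\small

\bibitem[Aguech et~al.(2000)]{amp}
R.~Aguech, E.~Moulines and P.~Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. \emph{SIAM J. Control Optim.} 39(3), 2000.

\bibitem[Allmeier and Gast(2024)]{ag}
S.~Allmeier and N.~Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. \emph{NeurIPS}, 2024.

\bibitem[Benveniste et~al.(1990)]{bmp}
A.~Benveniste, M.~M\'etivier and P.~Priouret. \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem[Dedecker and Doukhan(2003)]{dd}
J.~Dedecker and P.~Doukhan. A new covariance inequality and applications. \emph{Stochastic Process. Appl.} 106(1), 2003.

\bibitem[Dieuleveut et~al.(2020)]{ddb}
A.~Dieuleveut, A.~Durmus and F.~Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.} 48(3), 2020.

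\bibitem[Durmus et~al.(2023)]{dmnss}
A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov and M.~Sheshukova. Rosenthal-type inequalities for linear statistics of Markov chains. arXiv:2303.05838, 2023.

\bibitem[Durmus et~al.(2025)]{dmns}
A.~Durmus, E.~Moulines, A.~Naumov and S.~Samsonov. Finite-time high-probability bounds for Polyak--Ruppert averaged iterates of linear stochastic approximation. \emph{Math. Oper. Res.}, 2025. arXiv:2207.04475.

\bibitem[Gordin(1969)]{gordin}
M.~I. Gordin. The central limit theorem for stationary processes. \emph{Soviet Math. Dokl.} 10, 1969.

\bibitem[Haque and Maguluri(2024)]{hm}
S.~U. Haque and S.~T. Maguluri. Stochastic approximation with unbounded Markovian noise: a general-purpose theorem. arXiv:2410.21704, 2024.

\bibitem[Huo et~al.(2023)]{hcx}
D.~Huo, Y.~Chen and Q.~Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. \emph{ACM SIGMETRICS}, 2023.

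\bibitem[Kushner and Yin(2003)]{ky}
H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}. Springer, second edition, 2003.

\bibitem[Lauand et~al.(2025)]{lkm}
C.~K. Lauand, I.~Kontoyiannis and S.~Meyn. The case for and against fixed step-size: stochastic approximation algorithms in optimization and machine learning. arXiv:2309.02944, version of September 2025.

\bibitem[Levin et~al.(2025)]{lns}
I.~Levin, A.~Naumov and S.~Samsonov. High-order error bounds for Markovian LSA with Richardson--Romberg extrapolation. arXiv:2508.05570, 2025.

\bibitem[Liu et~al.(2026)]{lxz}
X.~Liu, Z.~Xie and S.~Zhang. Almost sure convergence rates of stochastic approximation and reinforcement learning via a Poisson--Moreau drift. arXiv:2605.07104, 2026.

\bibitem[M\'etivier and Priouret(1987)]{mp}
M.~M\'etivier and P.~Priouret. Th\'eor\`emes de convergence presque s\^ure pour une classe d'algorithmes stochastiques \`a pas d\'ecroissant. \emph{Probab. Theory Related Fields} 74, 1987.

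\bibitem[Mou et~al.(2021)]{mou}
W.~Mou, A.~Pananjady, M.~J. Wainwright and P.~L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. arXiv:2112.12770, 2021.

\bibitem[Peng et~al.(2026)]{pxz}
Y.~Peng, Y.~Xin and Z.~Zhang. Matrix probability inequalities under the spectral norm for martingales and ergodic Markov chains with applications in statistical learning. arXiv:2508.04327, version of August 2026.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22(4):1679--1706, 1994.

\bibitem[Polyak and Juditsky(1992)]{pj}
B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30(4), 1992.

\bibitem[Rio(2009)]{rio}
E.~Rio. Moment inequalities for sums of dependent random variables under projective conditions. \emph{J. Theoret. Probab.} 22(1):146--163, 2009.

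\bibitem[Robbins and Monro(1951)]{rm}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22(3), 1951.

\bibitem[Sheshukova et~al.(2025)]{shesh}
M.~Sheshukova, D.~Belomestny, A.~Durmus, E.~Moulines, A.~Naumov and S.~Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson--Romberg extrapolation. \emph{ICLR}, 2025.

\bibitem[Srikant and Ying(2019)]{sy}
R.~Srikant and L.~Ying. Finite-time error bounds for linear stochastic approximation and TD learning. \emph{COLT}, 2019.

\bibitem[Zeng et~al.(2026)]{zzs}
M.~Zeng, Y.~Zhang and X.~Shao. Self-normalized inference for constant-stepsize temporal-difference learning under Markovian sampling. arXiv:2608.10896, 2026.

\end{thebibliography}

\appendix
\section{Comparison of Constants}\label{app:constants}
The supplement of \citet{lns} gives explicit expressions for the remainders in \eqref{eq:target}. We check that those of Theorem~\ref{thm:main} are smaller. None of the proofs above depends on this comparison.

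Their transient factor is $13(1+\CA)\sqrt\kappa\,e^{2+1/p}/(\alpha n)$, which exceeds $45\sqrt\kappa/(\alpha n)$. For the fluctuation term, let $v=\sqrt{\kappa/a}\,\supe$ and
\[
r_1=v\,\frac{(p\tmix)^{1/2}}{\alpha^{1/2}n},\qquad r_2=v\,\CA\,p\tmix\sqrt{\frac\alpha n},\qquad r_3=v\,\CA^2\,p^{1/2}(\alpha\tmix)^{3/2}.
\]
Since $a\le\kappa\CA$, we have $\supe(p\tmix/n)^{3/4}\le\sqrt{r_1r_2}\le(r_1+r_2)/2$. Substituting $\tau=3\tmix$ in Theorem~\ref{thm:main} then gives
\[
\Rfl\le4500\,r_1+9400\,r_2+750\,r_3 .
\]
In their explicit bound, the last three terms of $\Rfl$ in \eqref{eq:target-rem} carry the coefficients $\mathsf D_1^{(\mathsf{RR})}$, $\mathsf D_2^{(\mathsf{RR})}$ and $\mathsf D_3^{(\mathsf{RR})}$. The definitions of these coefficients give
\[
\mathsf D_1^{(\mathsf{RR})}\ge12\,\mathsf D_2\sqrt{a\tmix}\,\supe,\qquad
\mathsf D_2^{(\mathsf{RR})}\ge448\,\mathsf D_1\CA\sqrt a\,\tmix^2\supe,\qquad
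\mathsf D_3^{(\mathsf{RR})}\ge6\CA\mathsf D_J\tmix^{5/2}.
\]
Because $a\le\CA$, their auxiliary constants satisfy $\mathsf D_1\ge46\sqrt\kappa/a$, $\mathsf D_2\ge250\,\mathsf D_1$ and $\mathsf D_J\ge2\,\mathrm c_{J,3}\ge450\,v\,\CA$. Their fluctuation term is therefore at least $138000\,r_1+20000\,r_2+2700\,r_3$.

\end{document}
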